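# The Minimax Berry-Esseen Bound for Density Estimation from Length-Biased Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Length-biased samples contain few short lifetimes, yet every value of the population density depends on their total mass. We determine exactly how much this limits normal approximation. We consider populations with a bounded mean, a bounded density $f$ of smoothness $\beta$ near a point $y>0$, and mass at most $At^a$ on $(0,t]$ for small $t$. Among all estimators of $f(y)$ with standard error at most $r_n$, the least worst-case error of the normal approximation on an interval $I$ is asymptotically
$$\sup_{x\in I}\phi(x)\{u_n+v_n\lambda(x)^a\}.$$
Here $\phi$ and $\lambda$ are the normal density and hazard rate, and $u_n\asymp n^{-\beta}r_n^{-2\beta-1}$ and $v_n\asymp An^{-a}r_n^{-a-1}$ have explicit constants. The result requires that $r_n$ decay polynomially and that $u_n+v_n\to0$. One randomized estimator, which uses the constants of the class, attains the bound for every $I$. We also treat bounded affine functionals in dominated convex biased sampling models whose normalizing constant is bounded above and below. There, two-point testing determines the best error up to a factor $n^\varepsilon$ in the standard error and a remainder smaller than every power of $n$.

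**Keywords:** Berry-Esseen theorem; Length-biased data; Density estimation; Coverage error; Minimax bound.

## Introduction

A sample is length-biased when the chance of selecting a unit is proportional to its length. Fibres drawn from a yarn and patients recruited in a prevalence survey are familiar examples. Cox [8] corrected the bias by weighting each observation with its reciprocal. Kernel estimators of the population density $f$ were proposed by Bhattacharyya et al. [4] and Jones [14]. Efromovich [11] studied the minimax integrated risk under biased sampling, and Borrajo et al. [6] studied bandwidth selection.

Confidence limits for $f(y)$ usually rest on a normal approximation. Asghari, Fakoor and Sarmad [1] gave a Berry-Esseen type bound for both kernel estimators. Their best rate is $n^{-1/6}$ up to logarithms, at a bandwidth for which the standard error is also of order $n^{-1/6}$. For the studentized Jones estimator they assume that there is no mass near the origin (their Assumption H). Two questions remain. How accurate can the normal approximation be for *any* estimator of a given precision? And what is lost without Assumption H?

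Several works bear on the first question. Pfanzagl [18] showed that centred normal limits cannot hold uniformly at optimal nonparametric rates. Hall and Jing [13] introduced minimax coverage error for a mean. Calonico et al. [7] found its rate in regression, within a class of local polynomial intervals. Low [16] determined the bias-variance trade-off for linear functionals in Gaussian white noise, and Derumigny and Schmidt-Hieber [9] gave lower bounds in other models. Donoho and Liu [10] and Polyanskiy and Wu [19] showed that two-point tests determine the estimation risk in convex models.

We answer both questions in the minimax sense, with exact constants, for the class defined below and polynomially decreasing standard errors for which the error can vanish. The answer has two terms. The first is a smoothing bias, the counterpart of Low's trade-off. The second comes from short lifetimes that are rarely observed, and it has a different shape. When it is not negligible, no estimator that is normal apart from a bias reaches the optimal order.

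The next section gives the assumptions and notation. The theorems follow in the results section, together with a numerical illustration. A conclusion precedes the proofs.

## Preliminaries

Let the population have distribution function $F$, density $f$ on $(0,\infty)$ and mean $\mu$. We observe i.i.d. variables $Y_1,\dots,Y_n$ with distribution function $G$ and density $g(t)=tf(t)/\mu$. The target is $\theta=f(y)$.

Fix positive constants $y,\beta,L,b,m,a,\delta$ and a constant $A\ge0$, with $2\delta<y$, $2b\delta<1$ and $m>y+\delta$. Let $\mathcal F$ be the class of populations satisfying the following assumptions.

**A1.** On $J=[y-\delta,y+\delta]$ we have $f\le b$ and $|f(t)-P_f(t)|\le L|t-y|^\beta$, for some polynomial $P_f$ of degree less than $\beta$.

**A2.** $\mu\le m$.

**A3.** $F(t)\le At^a$ for $0<t\le\delta$.

The case $A=0$ is Assumption H. The case $a=1$ covers densities that are bounded near zero, such as the exponential. No smoothness is assumed near zero.

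A *procedure* is a pair of possibly randomized statistics $(\hat\theta,\hat\sigma)$ with $\hat\sigma>0$. We call $\hat\sigma$ its standard error. Its error on an interval $I\subset\mathbb R$ is
$$\Delta_n(I)=\sup_{F\in\mathcal F}\ \sup_{x\in I}\big|P_F(\hat\theta-\theta\le x\hat\sigma)-\Phi(x)\big|.$$
All intervals are fixed and have nonempty interior. Let $\Delta_n^*(r,I)$ be the infimum of $\Delta_n(I)$ over procedures with $\hat\sigma\le r$, and let $\Delta_n^*(r)=\Delta_n^*(r,\mathbb R)$.

We use an optimal kernel of the type studied by Sacks and Ylvisaker [20]. Among polynomials $P$ of degree less than $\beta$ with $P(0)=1$, choose one that minimizes $\int(|P(u)|-|u|^\beta)_+^2du$. A minimizer exists because this function of $P$ is continuous and coercive. Put
$$\psi(u)=\operatorname{sign}(P(u))\,(|P(u)|-|u|^\beta)_+ .$$
Then $\psi$ is continuous with compact support, $\psi(0)=1$, and $|\psi(u)-P(u)|\le|u|^\beta$. The first-order conditions give $\int u^j\psi=0$ for integers $1\le j<\beta$. Hence
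$$\int\psi=\int\psi P=\int\psi^2+\int|u|^\beta|\psi|.$$
Define $K=\psi/\int\psi$, $R=\int K^2$ and $B=\int|u|^\beta|K|$. The last identity gives $0<B<1$ and
$$R\int\psi^2=(1-B)^2.\tag{1}$$
For $\beta=2$ we may take $P=1$. Then $K$ is the Epanechnikov kernel, $R=3/5$ and $B=1/5$.

Write $\bar\Phi=1-\Phi$ and $\lambda=\phi/\bar\Phi$. For $r=r_n$ define
$$h_n=\frac{Rbm}{ynr^2},\qquad u_n=\frac{BLh_n^\beta}{r},\qquad v_n=\frac{Ab}{2(a+1)r}\Big(\frac{bm}{nr}\Big)^a,$$
$$\rho_n=u_n+v_n,\qquad e_n(x)=\phi(x)\{u_n+v_n\lambda(x)^a\}.$$
Finally, $d_{TV}$ is the largest difference between two laws over measurable sets.

## Results

### Main Theorems

**Theorem 1.** *Suppose that $r_n\to0$ and $\rho_n\to0$. Every sequence of procedures with $\inf_{F\in\mathcal F}P_F(\hat\sigma\le r_n)\to1$ satisfies, for every interval $I$,*
$$\Delta_n(I)\ge(1-o(1))\sup_{x\in I}e_n(x).$$

**Theorem 2.** *Suppose that $r_n\le n^{-\kappa}$ for some $\kappa\in(0,1]$ and that $\rho_n\to0$. There are randomized estimators $\hat\theta$, depending on the constants of $\mathcal F$, such that uniformly in $x\in\mathbb R$,*
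$$\sup_{F\in\mathcal F}\big|P_F(\hat\theta-\theta\le xr_n)-\Phi(x)\big|\le e_n(x)+o(\rho_n).$$

**Corollary 1.** *Let $r_n\le n^{-\kappa}$ for some $\kappa\in(0,1]$. Then $\Delta_n^*(r_n)\to0$ if and only if $\rho_n\to0$. In that case, for every interval $I$,*
$$\Delta_n^*(r_n,I)\sim\sup_{x\in I}\phi(x)\{u_n+v_n\lambda(x)^a\}.$$

The next corollary shows that the second term cannot be read as the bias of a normal estimator.

**Corollary 2.** *Suppose that $r_n\to0$, $v_n\to0$ and $u_n=O(v_n)$. If an estimator satisfies*
$$\sup_{F\in\mathcal F}\sup_x\big|P_F(\hat\theta-\theta\le xr_n)-\Phi(x-d_n(F))\big|=o(v_n)$$
*for some numbers $d_n(F)$, then $\sup_F|d_n(F)|/v_n\to\infty$.*

**Remark 1.** The lower confidence limit $\hat\theta-z\hat\sigma$ corresponds to $x=z$, and the upper limit $\hat\theta+z\hat\sigma$ to $x=-z$. The second terms of $e_n(z)$ and $e_n(-z)$ have ratio $(\Phi(z)/\bar\Phi(z))^a$. At the 95% level this ratio is $19^a$. Short lifetimes therefore harm lower limits much more than upper limits.

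**Remark 2.** The usual Berry-Esseen term $(nh_n)^{-1/2}$ does not appear in $e_n$. External randomization is not needed for this. Set aside $k=\lceil\sqrt n\rceil$ observations, whose ranks are uniform on $k!$ values. Construct the estimator from the other observations, and evaluate its conditional quantile function at the point of a uniform grid selected by these ranks. This changes its distribution function by at most $1/k!$, so Theorem 2 still holds. The resulting statistic depends on the order of the data.

Theorem 1 is proved by comparing two populations. Our last theorem shows that such comparisons are nearly sufficient in much greater generality.

For this theorem only, let $\mathcal F$ be any convex class of probability measures dominated by a $\sigma$-finite measure. Let $w>0$ be a known weight such that $\mu(F)=\int w\,dF$ is bounded away from $0$ and $\infty$ on $\mathcal F$. The sample comes from $dG=w\,dF/\mu(F)$. Let $\theta$ be a bounded, nonconstant affine functional on $\mathcal F$. Define $\Delta_n^*(r)$ as before, and put
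$$\Lambda_n(r)=\sup_{F_0,F_1\in\mathcal F}\Big\{\min\Big(\frac{|\theta(F_1)-\theta(F_0)|}{r},\frac12\Big)-d_{TV}(G_0^n,G_1^n)\Big\}.$$

**Theorem 3.** *In this setting, let $n^{-1}\le r_n\le n^{-\kappa}$ for some $\kappa\in(0,1]$. For all $\varepsilon>0$ and $q>0$,*
$$\tfrac12\Lambda_n(3r_n)\le\Delta_n^*(r_n)\le8\Lambda_n(n^{-\varepsilon}r_n)+O(n^{-q}).$$

### Numerical illustration

Table 1 evaluates the order in Corollary 1 for $\beta=2$. Its first row has the standard error at which [1] obtains the rate $n^{-1/6}$ for a fixed population.

**Table 1.** Exact order of $\Delta_n^*(r_n)$ for $\beta=2$.

| $r_n$ | $A=0$, or $a\ge2$ | $A>0,\ a=1$ | $A>0,\ a=1/2$ |
|---|---|---|---|
| $n^{-1/6}$ | $n^{-7/6}$ | $n^{-2/3}$ | $n^{-1/4}$ |
| $n^{-1/4}$ | $n^{-3/4}$ | $n^{-1/2}$ | $n^{-1/8}$ |
| $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ | does not tend to 0 |

If $a=1$ and $u_n=o(v_n)$, Corollary 1 gives
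$$\Delta_n^*(r_n)\sim\frac{Ab^2m}{4nr_n^2}\max_x\frac{\phi(x)^2}{\bar\Phi(x)}\approx0.101\,\frac{Ab^2m}{nr_n^2}.$$
The maximum is near $x=0.61$, so the largest error does not occur at the median.

## Conclusion

Over the class A1–A3, and for polynomially decreasing standard errors, Corollary 1 determines when normal approximation is possible and gives its best accuracy. The cost of dropping Assumption H is the term $v_n\phi\lambda^a$, which no smoothness near $y$ can reduce. These are worst-case statements, and a particular population may allow a smaller error. The optimal estimator is meant as a benchmark. We have not studied its finite-sample behaviour.

## Proofs

We write $r=r_n$. The letters $C$ and $c$ denote positive constants that may change. Three standard results are used.

* *Rosenthal's inequality* [17]. For $p\ge2$, the mean $\bar X$ of $N$ i.i.d. variables satisfies
$$\|\bar X-EX\|_p\le C_p\{(\operatorname{Var}X/N)^{1/2}+N^{1/p-1}\|X-EX\|_p\}.$$
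* *Bennett's inequality.* Let $S$ be the sum of a Poisson number of i.i.d. variables in $[0,z]$, with $\operatorname{Var}S\le v$. Then $P(S\ge ES+t)\le(ev/(tz))^{t/z}$ for $t>0$.
* *The minimax theorem* [12]. Suppose that a real function is convex and lower semicontinuous in one variable, on a compact convex set, and concave in the other, on a convex set. Then $\min\sup=\sup\min$.

**Proof of Theorem 1.** The function $e_n/\rho_n$ is a convex combination of $\phi$ and $\phi\lambda^a$. Both are positive, continuous and vanish at infinity. It therefore suffices to prove $\Delta_n(I)\ge e_n(x)-o(\rho_n)$ for each fixed interior point $x$ of $I$. Passing to a subsequence, we may assume that $\Delta_n(I)\to0$.

*Step 1: a perturbation near $y$.* Fix $b'\in(0,b)$ and $m'\in(y+\delta,m)$. Let $f_0=b'1_J+(1-2\delta b')k$, where $k$ is a uniform density to the right of $J$ chosen so that $f_0$ has mean $m'$. For $|s|\le1$ put
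$$\psi_n(t)=Lh_n^\beta\,\psi\Big(\frac{t-y}{h_n}\Big),\qquad f_s=f_0+s\Big(\psi_n-k\int\psi_n\Big).$$
For large $n$ these densities belong to $\mathcal F$, and $f_s(y)=b'+sLh_n^\beta$.

The score of one length-biased observation is $\psi_n/f_s+O(h_n^{\beta+1})$. Hence the score $\Sigma_s$ of the sample has variance $(1+o(1))\sigma_n^2$ uniformly in $s$, where by (1)
$$\sigma_n=\Big(\frac{nL^2h_n^{2\beta+1}y\int\psi^2}{b'm'}\Big)^{1/2}=\Big(\frac{bm}{b'm'}\Big)^{1/2}\frac{1-B}{B}\,u_n.\tag{2}$$
Each summand of $\Sigma_s/\sigma_n$ is $O(r)$. So $\Sigma_s/\sigma_n$ tends to $N(0,1)$ uniformly in $s$, with bounded second moments.

Let $\varphi$ be any statistic with values in $[0,1]$. We have $\frac{d}{ds}E_s\varphi=E_s\varphi\Sigma_s$, and thus $E_s\varphi=E_1\varphi+o(1)$. Now use $\varphi z\le(z-x)_++x\varphi$, together with $E(Z-x)_+=\phi(x)-x\bar\Phi(x)$ for a standard normal $Z$. Integration in $s$ gives
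$$E_1\varphi-E_{-1}\varphi\le2\sigma_n\{\phi(x)+x(E_1\varphi-\bar\Phi(x))+o(1)\}.\tag{3}$$

*Step 2: a perturbation near zero.* We add a rare contamination, in the spirit of Bahadur and Savage [2]. Let
$$t_*=\frac{\lambda(x)bm}{nr},\qquad \nu=At_*^a,\qquad F_*(t)=(1-\nu)F_{-1}(t)+A\min(t,t_*)^a .$$
Then $F_*\in\mathcal F$ for large $n$. Its length-biased law is a mixture that gives weight $1-\nu'$ to $G_{-1}$, where
$$n\nu'=\frac{na\nu t_*}{(a+1)\mu(F_*)}=\Big(\frac m{m'}+o(1)\Big)2av_n\lambda(x)^{a+1}.\tag{4}$$
Since $G_*^n\ge(1-n\nu')G_{-1}^n$, we have
$$E_{-1}\varphi-E_*\varphi\le n\nu'E_{-1}\varphi.\tag{5}$$
The standardized distance between the two targets is
$$d:=\frac{f_1(y)-f_*(y)}r=\frac{2u_n}B+\Big(\frac{b'}b+o(1)\Big)2(a+1)v_n\lambda(x)^a.\tag{6}$$

*Step 3: comparison.* Put $T=(\hat\theta-f_1(y))/\hat\sigma$ and $T_*=(\hat\theta-f_*(y))/\hat\sigma$. Then $T_*\ge T$ always, and $T_*\ge T+d$ when $\hat\sigma\le r$.

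Choose $\varepsilon>0$ with $[x,x+\varepsilon]\subset I$. Let $\chi(z)=\min\{1,(z-x)_+/\varepsilon\}$ and $\varphi=\chi(T)$. Both $E_1\chi(T)$ and $E_*\chi(T_*)$ are within $\Delta_n(I)$ of $\varepsilon^{-1}\int_x^{x+\varepsilon}\bar\Phi$. Therefore
$$2\Delta_n(I)\ge E_*\{\chi(T_*)-\chi(T)\}-(E_1\varphi-E_*\varphi).$$
The first expectation is at least
$$\frac d\varepsilon P_*(x+d<T_*\le x+\varepsilon,\ \hat\sigma\le r)\ge d\{\phi(x)-\varepsilon-o(1)\}.$$
Also $|E_1\varphi-\bar\Phi(x)|\le\varepsilon+o(1)$. By (3) and (5),
$$2\Delta_n(I)\ge(d-2\sigma_n)\phi(x)-n\nu'\bar\Phi(x)-C\varepsilon\rho_n-o(\rho_n).$$
Insert (2), (4) and (6). Let $n\to\infty$, then $\varepsilon\downarrow0$, and then $b'\uparrow b$ and $m'\uparrow m$. The coefficient of $u_n\phi(x)$ becomes $2/B-2(1-B)/B=2$. The coefficient of $v_n\phi(x)\lambda(x)^a$ becomes $2(a+1)-2a=2$. □

The upper bounds need three lemmas. We first estimate a normal density without bias by a signed function, using the Poisson product device (see [3]). We then sample from the positive part of that function, as Lou et al. [15] do for location families.

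**Lemma 1.** *Let $0<\eta<1$ and $p>0$. Let $\xi_1,\dots,\xi_N$ be real numbers with $\sum\xi_j^2\le1-\eta$, and put $q=\prod_j(1-\xi_j\partial)\phi$, where $\partial$ is differentiation. Then $\int q=1$, and the negative part of $q$ satisfies*
$$\int q_-\le C_{p,\eta}\max_j|\xi_j|^p.$$

**Proof.** The Fourier transform of $q$ is $\hat q(t)=e^{-t^2/2}\prod(1+it\xi_j)$, so $\int q=1$. Assume that $\xi_*=\max|\xi_j|>0$. Put $S=\sum\xi_j$, $\tau^2=1-\sum\xi_j^2$ and
$$\Pi(\zeta)=\prod_jE_2(\zeta\xi_j),\qquad E_2(z)=(1+z)e^{-z+z^2/2}.$$
Fourier inversion gives
$$q(S+x)=\frac1{2\pi}\int e^{-itx-\tau^2t^2/2}\,\Pi(it)\,dt.\tag{7}$$
Since $|1+z|^2\le\exp(2\Re z+|z|^2)$, we have $|E_2(z)|\le e^{(\Re z)^2}$. Thus
$$|\Pi(\zeta)|\le\exp\{(1-\tau^2)(\Re\zeta)^2\}.\tag{8}$$
The integrand in (7) is a Gaussian function times a polynomial, so the contour may be shifted. The line $\Im t=-x/2$ and (8) give
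$$|q(S+x)|\le(2\pi\eta)^{-1/2}e^{-x^2/4}.\tag{9}$$
The line $\Im t=-x/\tau^2$, with $x=\tau s$, gives
$$q(S+\tau s)=\tau^{-1}\phi(s)\,E\,\Pi(\zeta),\qquad \zeta=(s+iZ)/\tau,$$
where $Z$ is standard normal.

Let $T=\tau\xi_*^{-1/3}/4$ and $|s|\le\sqrt\eta\,T/2$. If $|Z|\le T$, then $\sum|\zeta\xi_j|^3\le|\zeta|^3\xi_*\le1/8$. Since $|\log E_2(z)|\le|z|^3$ for $|z|\le1/2$, this yields $|\Pi(\zeta)-1|<1/4$. For every $Z$, (8) yields $|\Pi(\zeta)|\le e^{T^2/4}$. Hence, when $T\ge3$,
$$|E\Pi(\zeta)-1|\le\tfrac14+4e^{-T^2/4}<1.$$
In that case $q(S+x)>0$ for $|x|\le\eta^{3/2}\xi_*^{-1/3}/8$, and (9) gives
$$\int q_-\le C\exp(-c\xi_*^{-2/3})\le C\xi_*^p.$$
If $T<3$, then $\xi_*\ge c$ and (9) alone suffices. □

**Lemma 2.** *Let $0<\eta<1$ and $p\ge4$. For each $k$ and $r>0$ there is a randomized function $\tilde\vartheta$ of i.i.d. variables $X_1,\dots,X_k$ with the following property. If $EX=\vartheta$ and $\operatorname{Var}X\le(1-\eta)kr^2$, then*
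$$d_{TV}\big(\tilde\vartheta,N(\vartheta,r^2)\big)\le C(\ell+e^{-ck}),\qquad \ell=k(kr)^{-p}E|X-\vartheta|^p.$$
*The constants depend only on $p$ and $\eta$.*

**Proof.** By scaling take $r=1$. We may assume that $k$ is large. Let $X_0$ be the mean of the first $k_0=\lceil\eta k/8\rceil$ observations. Let $N$ be an independent Poisson variable with mean $k_1=(1-\eta/4)k$. If $k_0+N>k$, return $0$. This has probability at most $e^{-ck}$, so we may analyse the construction with an infinite sequence of observations.

Put $c_0^2=\eta/(4(p-2))$. For $j\le N$, let $\xi_j=(X_{k_0+j}-X_0)/k_1$ if this number has modulus at most $c_0$, and let $\xi_j=0$ otherwise. Form $q=\prod(1-\xi_j\partial)\phi$. Draw $\zeta$ from the density $q_+/\int q_+$, and return $\tilde\vartheta=X_0+\zeta$.

Let $\ell'=k_1^{1-p}E(|X-X_0|^p\mid X_0)$, where $X$ is a fresh observation. Then $E\ell'\le C\ell$. Rosenthal's and Markov's inequalities give $P((X_0-\vartheta)^2>\eta k/8)\le C\ell$. It therefore suffices to condition on an $X_0$ with $(X_0-\vartheta)^2\le\eta k/8$ and to bound the conditional distance by $C\ell'$.

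Under this conditioning, $z=k_1E\xi_1$ and $\sigma^2=k_1E\xi_1^2$ satisfy
$$|X_0+z-\vartheta|\le c_0^{1-p}\ell',\qquad \sigma^2\le1-\eta/2.$$
The Poisson generating function gives $E\hat q(t)=e^{itz-t^2/2}$, that is, $Eq=\phi(\cdot-z)$. Interchanges with expectations are justified here and below because the $\xi_j$ are bounded and $N$ is Poisson. Since $\int|q_+/\!\int q_+-q|\le2\int q_-$, it remains to show that $E\int q_-\le C\ell'$.

On the event $\sum\xi_j^2\le1-\eta/4$, Lemma 1 bounds the contribution by $CE\sum|\xi_j|^p\le C\ell'$.

For the complement, Hölder's inequality gives $k_1E\xi_1^4\le\ell'^{\,2/(p-2)}$. Bennett's inequality and the choice of $c_0$ then give
$$P\Big(\sum\xi_j^2>1-\eta/4\Big)\le C\ell'^{\,2}.\tag{10}$$
Put $\Psi(t)=e^{-itz}\hat q(t)$. The generating function also gives
$$E\Psi(t)\overline{\Psi(t')}=\exp\{-(t^2+t'^2)/2+\sigma^2tt'\}.$$
Hence $E|\Psi(t)|^2+E|\Psi'(t)|^2\le(2+t^2)e^{-\eta t^2/2}$. By the Cauchy-Schwarz inequality and Plancherel's identity,
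$$E\Big(\int|q|\Big)^2\le\pi E\int\{1+(x-z)^2\}q(x)^2dx\le C.$$
Together with (10) and the Cauchy-Schwarz inequality, this bounds the remaining contribution by $C\ell'$. □

Because $\mu$ is unknown, we need the same conclusion for a ratio of means. We estimate the reciprocal by a geometric series, a device known in Monte Carlo work (see Booth [5]).

**Lemma 3.** *Fix $0<\eta<1$, $0<\kappa\le1$, $D>1$ and $p\ge4$. There are constants $C,c_1>0$ such that, for large $n$ and $n^{-1}\le r\le n^{-\kappa}$, some randomized function $\tilde\theta$ of $n$ i.i.d. pairs $(V_i,W_i)$ has the following property. Let $\alpha=EV$ and $\gamma=EW$, and suppose that*
$$|\alpha|\le D,\quad D^{-1}\le\gamma\le D,\quad \operatorname{Var}V\le(1-\eta)\gamma^2nr^2,\quad \operatorname{Var}W\le c_1nr^2.$$
*Then, with $\ell=n(nr)^{-p}(E|V-\alpha|^p+E|W-\gamma|^p)$,*
$$d_{TV}\big(\tilde\theta,N(\alpha/\gamma,r^2)\big)\le C\big(\ell+n^{-\kappa(p-2)/4}\big).$$

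**Proof.** We may assume that $\ell\le1$. Form $k=\lceil n^{\kappa/2}\rceil$ blocks of size $\lfloor n/k\rfloor$, and put $j_n=\lceil\log^2n\rceil$. In each block take disjoint groups of sizes $\lceil\eta n/(8kj^2)\rceil$, $1\le j\le j_n$. Let $\bar W_j$ be the mean of $W$ in group $j$. At least $(1-\eta/4)n/k$ pairs remain in the block, and we let $\bar V$ be their mean of $V$. Define
$$U=\frac1D\sum_{l=0}^{j_n}\prod_{j=1}^l\Big(1-\frac{\bar W_j}D\Big),\qquad X=\bar VU.$$
The blocks give $k$ i.i.d. copies of $X$. By independence,
$$EU=\gamma^{-1}\{1-(1-\gamma/D)^{j_n+1}\}.$$
So $|EX-\alpha/\gamma|/r$ is smaller than every power of $n$.

Put $s=r(k^{1/2}+k^{1-1/p}\ell^{1/p})$, so that $s\le4n^{-\kappa/2}$. Rosenthal's inequality gives $\|\bar V-\alpha\|_p\le Cs$ and $\|\bar W_j-\gamma\|_p\le Cj^2s$. For large $n$, every factor $1-\bar W_j/D$ therefore has $L^p$ norm at most $\varrho=1-1/(2D^2)$. Telescoping the products and using independence, we obtain for $p'\in\{2,p\}$
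$$\|U-EU\|_{p'}\le\sum_{l=1}^{j_n}\varrho^{\,l-1}\sum_{j=1}^l\|\bar W_j-\gamma\|_{p'}.$$
It follows that $\|X-EX\|_p\le Cs$ and $\operatorname{Var}U\le Cc_1kr^2=o(1)$. If $c_1$ is small enough, then
$$\operatorname{Var}X=\operatorname{Var}\bar V\,EU^2+\alpha^2\operatorname{Var}U\le\Big\{\frac{1-\eta}{1-\eta/4}+Cc_1+o(1)\Big\}kr^2\le\Big(1-\frac\eta2\Big)kr^2.$$
Apply Lemma 2, and note that $k(kr)^{-p}s^p\le C(k^{1-p/2}+\ell)$. □

**Proof of Theorem 2.** Fix $\eta\in(0,1/2)$ and $M\ge1$. Fix also $p\ge\max(4,a+2)$ with $\kappa(p-2)/4>\beta$. All $O$ and $o$ terms are uniform in $F$ and $x$, but may depend on $\eta$ and $M$. The constants $C$ depend on neither, and $C_\eta$ does not depend on $M$. Note that $u_n\ge cn^{-\beta}$, and that $u_n\to0$ implies $nr^2\ge n^{1/(2\beta+1)}$ for large $n$.

*Step 1: moments.* Put
$$t_n=\frac M{nr},\qquad W=\frac{1\{Y>t_n\}}Y,\qquad V_h=\frac1{hY}K\Big(\frac{Y-y}h\Big).$$
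By A3, $\mu$ is bounded away from zero, and
$$F(t_n)=O(rv_n),\qquad nG(t_n)=O(v_n),\qquad EW=\frac{1-F(t_n)}\mu.\tag{11}$$
For $h\to0$, A1 gives
$$|\mu EV_h-\theta|\le BLh^\beta,\qquad EV_h^2\le(1+o(1))\frac{Rb}{\mu yh},\qquad E|V_h|^p\le Ch^{1-p}.\tag{12}$$
Integration by parts gives $EW^j\le C(1+A\int_{t_n}^\delta t^{a-j}dt)$ for $j\in\{2,p\}$. For $j=2$ this is $O(1+nr^2v_n)$ if $a<1$, and $O(\log n)$ if $a\ge1$. Consequently
$$EW^2=o(nr^2),\qquad n(nr)^{-p}EW^p\le Cv_n/M+o(u_n).\tag{13}$$

*Step 2: a pilot estimator.* Reserve $\lfloor\eta n\rfloor$ observations, and use the larger bandwidth $h'=h_nu_n^{-1/(2\beta)}$. By (11)–(13), their sample means of $V_{h'}$ and $W$ estimate $\theta/\mu$ and $1/\mu$ with mean squared error $o(r^2)$. Taking ratios and truncating, we obtain statistics $\check\theta$ and $\check z\in[0,bm]$ such that
$$E\min\{1,|\check\theta-\theta|/r\}=o(1),\qquad E|\check z-\theta\mu|=o(1).\tag{14}$$

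*Step 3: the main sample.* Let $n_1\ge(1-\eta)n$ be the number of remaining observations, and let $Y_{\min}$ be their minimum. Given $Y_{\min}>t_n$, they are i.i.d. with law $G(\cdot\mid Y>t_n)$. This conditioning multiplies every raw moment of $V_h$ and $W$ by the same factor $1+o(1)$.

Take $h=h_n/(1-\eta)^3$. By (12), for large $n$,
$$\frac{\operatorname{Var}V_h}{(EW)^2}\le(1+o(1))(1-\eta)^3nr^2\le(1-\eta)n_1r^2.$$
Also $n(nr)^{-p}E|V_h|^p=O(r^{p-2})=o(u_n)$. So Lemma 3 applies to the conditional law. It gives an estimator $\tilde\theta$ with
$$\big|P(\tilde\theta-\theta\le xr\mid Y_{\min}>t_n)-\Phi(x-d)\big|\le C_\eta v_n/M+o(\rho_n),\tag{15}$$
where
$$d=\frac{EV_h/EW-\theta}r=d_0+\frac{\theta F(t_n)}r+o(\rho_n),\qquad |d_0|\le(1-\eta)^{-3\beta}u_n.$$

*Step 4: the estimator.* For $z\ge0$ let
$$Q_z=\min(1,\Phi+z\phi)=\Phi+\min(\bar\Phi,z\phi).$$
This is a distribution function, because for $z>0$ the function $\Phi+z\phi$ increases up to $1/z$ and then decreases to $1$.

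Choose a continuously differentiable function $\omega$ of compact support with $\sup|\omega-\phi\lambda^a|\le\eta$. Choose a constant $N$ so large that $\Phi+\omega/N$ is a distribution function. Toss an independent coin with success probability $Nv_n$, and define $\hat\theta$ as follows.

(a) On success, let $\hat\theta=\check\theta+r\zeta$ with $\zeta\sim\Phi+\omega/N$.

(b) On failure, if $Y_{\min}\le t_n$, let $\hat\theta=\check\theta+r\zeta$ with $\zeta\sim Q_{\check z/(n_1rY_{\min})}$.

(c) Otherwise let $\hat\theta=\tilde\theta$.

*Step 5: its error.* We compute the contribution of each case to $P(\hat\theta-\theta\le xr)-\Phi(x)$. By (14), case (a) contributes $v_n\omega(x)+o(\rho_n)$.

Case (c) has probability $1-O(v_n)$. By (15), it contributes
$$-\{d_0+\theta F(t_n)/r\}\phi(x),$$
with an error of at most $C_\eta v_n/M+o(\rho_n)$.

For case (b), (11) shows that the law of $Y_{\min}$ on $(0,t_n]$ is $(1+O(v_n))\,n_1t\,dF(t)/\mu$. Moreover,
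$$|Q_{z'}(x-s)-Q_z(x)|\le|z'-z|+(1+z)\min(1,|s|).$$
Thus, by (14), replacing $(\check\theta,\check z)$ with $(\theta,\theta\mu)$ changes the contribution by at most
$$o(1)\int_0^{t_n}\Big(1+\frac1{nrt}\Big)nt\,dF(t)=o(\rho_n).$$
Case (b) therefore contributes
$$\int_0^{t_n}\min\Big\{\frac{n_1t\bar\Phi(x)}\mu,\frac{\theta\phi(x)}r\Big\}dF(t)+o(\rho_n).$$

Up to $C_\eta v_n/M+o(\rho_n)$, the three contributions add to $-d_0\phi(x)+v_n\omega(x)-D_F(x)$, where
$$D_F(x)=\int_0^{t_n}\Big(\frac{\theta\phi(x)}r-\frac{n_1t\bar\Phi(x)}\mu\Big)_+dF(t).$$
The integrand is nonincreasing in $t$. Using $\theta\le b$, $\mu\le m$ and A3, we get
$$0\le D_F(x)\le\int_0^\infty\Big(\frac{b\phi(x)}r-\frac{n_1t\bar\Phi(x)}m\Big)_+d(At^a)=2\Big(\frac n{n_1}\Big)^av_n\phi(x)\lambda(x)^a.$$
The term $v_n\omega(x)$ is within $C\eta v_n$ of the midpoint of this range. Hence
$$\big|P(\hat\theta-\theta\le xr)-\Phi(x)\big|\le e_n(x)+\{C\eta+C_\eta/M+o(1)\}\rho_n.$$
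Choosing first $\eta$ and then $M$ makes $C\eta+C_\eta/M$ as small as we wish. A diagonal choice of $\eta$ and $M$ completes the proof. □

**Proof of Corollary 1.** If $\rho_n\to0$, the conclusions follow from Theorems 1 and 2, since $\sup_Ie_n\asymp\rho_n$.

Conversely, suppose that $\Delta_n^*(r_n)\to0$ while $\rho_n\ge c$ along a subsequence. As a function of $r$, $\rho_n$ decreases continuously to zero. Along the subsequence, choose $r_n'\ge r_n$ at which it equals
$$\rho_n'=\max\{\Delta_n^*(r_n)^{1/2},1/\log n\}.$$
Then $r_n'\to0$ and $\rho_n'\to0$. Theorem 1, whose proof applies along subsequences, gives $\Delta_n^*(r_n)\ge\Delta_n^*(r_n')\ge c\rho_n'$. This contradicts $\Delta_n^*(r_n)\le\rho_n'^{\,2}$. □

**Proof of Corollary 2.** Suppose that $\sup_F|d_n(F)|\le Cv_n$ along a subsequence. For fixed $x>0$, the procedure $(\hat\theta,r_n)$ then has
$$\Delta_n([x,x+1])\le\{C\phi(x)+o(1)\}v_n.$$
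Theorem 1 implies $\lambda(x)^a\le C$. This fails for large $x$. □

**Proof of Theorem 3.** *Lower bound.* Take two populations with targets $\theta_0<\theta_1$, and put $z=(\theta_1-\theta_0)/(2r)$. If $\hat\sigma\le r$, then
$$\{\hat\theta-\theta_0\le z\hat\sigma\}\subset\{\hat\theta-\theta_1\le-z\hat\sigma\}.$$
Hence $2\Delta_n(\mathbb R)\ge2\Phi(z)-1-d_{TV}(G_0^n,G_1^n)$. By concavity and $2\Phi(3/4)-1>1/2$, we have $2\Phi(z)-1\ge\min(2z/3,1/2)$. This proves the lower bound.

*Upper bound.* The sampling laws form a convex set $\mathcal G$, on which $\gamma=1/\mu$ and $\alpha=\theta/\mu$ are affine. Indeed, $(1-s)G_0+sG_1$ corresponds to the population proportional to $(1-s)\gamma_0F_0+s\gamma_1F_1$. Put $r'=n^{-\varepsilon}r$ and $\Lambda=\Lambda_n(r')\ge0$. We may assume that $\Lambda\le1/8$.

*Step 1: control of $\alpha$ and $\gamma$.* Consider a pair with $\tau=d_{TV}(G_0^n,G_1^n)\le1/4$. The definition of $\Lambda$ gives $|\theta_1-\theta_0|\le r'(\tau+\Lambda)$.

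Since $\theta$ is nonconstant, there is $G_*\in\mathcal G$ with $|\theta_*-\theta_0|\ge c$, where $c$ does not depend on the pair. Mixing both laws with $G_*$ does not increase $\tau$. So the targets $\theta_i'$ of $(G_i+G_*)/2$ satisfy the same bound. Now
$$\theta_i'-\theta_*=(\theta_i-\theta_*)\frac{\gamma_i}{\gamma_i+\gamma_*},\qquad i=0,1.$$
Subtracting these identities gives $|\gamma_1-\gamma_0|\le C(|\theta_1-\theta_0|+|\theta_1'-\theta_0'|)$. Thus each functional $S\in\{\alpha,\gamma\}$ satisfies
$$|S(G_1)-S(G_0)|\le Cr'(\tau+\Lambda)\qquad\text{whenever }\tau\le1/4.\tag{16}$$

*Step 2: reduction to one observation.* Let $\mathcal H$ be the set of functions $g$ with $|g|\le n$ and $\operatorname{Var}_Gg\le n$ for every $G\in\mathcal G$. The variance is convex and weak\* lower semicontinuous in $g\in L^\infty$, and it is concave in $G$. In particular, $\mathcal H$ is convex and weak\* compact.

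For an arbitrary pair put $N=\sup_{g\in\mathcal H}\int g\,d(G_1-G_0)$, and fix $N'>N$. Consider the compact convex set
$$\mathcal K=\Big\{g:\ |g|\le n,\ \int g\,d(G_1-G_0)\ge N'\Big\}.$$
It is disjoint from $\mathcal H$. By the minimax theorem there is $G_*\in\mathcal G$ with $\operatorname{Var}_{G_*}g>n$ for all $g\in\mathcal K$. If $\mathcal K$ is empty, take any $G_*$.

Put $H_s=\{G_*+(1-s)G_0+sG_1\}/2$ for $0\le s\le1$. For a statistic $\varphi$ with values in $[0,1]$,
$$\frac d{ds}E_{H_s^n}\varphi=\frac12\int g_s\,d(G_1-G_0),\qquad g_s(t)=\sum_{i=1}^nE_{H_s^n}(\varphi\mid Y_i=t).$$
Here the conditional expectations are defined by integrating out the other coordinates. Clearly $0\le g_s\le n$. Since $G_*\le2H_s$, the Cauchy-Schwarz and Bessel inequalities give
$$\operatorname{Var}_{G_*}g_s\le2\operatorname{Var}_{H_s}g_s\le2n\operatorname{Var}_{H_s^n}\varphi\le n/2.$$
So neither $g_s$ nor $-g_s$ belongs to $\mathcal K$, and therefore $d_{TV}(H_0^n,H_s^n)\le sN'/2$.

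Apply (16) to $H_0$ and $H_s$ with $s=\min\{1,1/(2N')\}$. Divide by $s/2$, use $\Lambda\le1/8$, and let $N'\downarrow N$. For every pair we obtain
$$|S(G_1)-S(G_0)|\le C_1r'(N+\Lambda).$$

*Step 3: the estimator.* A second application of the minimax theorem gives one $g\in\mathcal H$ such that, for all pairs,
$$S(G_1)-S(G_0)-C_1r'\int g\,d(G_1-G_0)\le C_1r'\Lambda.$$
After a constant is added, the function $C_1r'g$ therefore has mean within $C_1r'\Lambda$ of $S(G)$ for every $G$. Call the resulting functions $V$ for $S=\alpha$ and $W$ for $S=\gamma$.

Their variances are at most $Cnr'^2=o(nr^2)$, and they differ from their means by at most $Cnr'$. Hence Lemma 3 applies for every $p\ge4$, with $\ell\le Cn^{-\varepsilon p}$. Also $|EV/EW-\theta|\le Cr'\Lambda$. It follows that
$$\Delta_n^*(r)\le Cn^{-\varepsilon}\Lambda+C\big(n^{-\varepsilon p}+n^{-\kappa(p-2)/4}\big).$$
Taking $p$ large proves the upper bound. □
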